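# A Short Proof of Cesaro Optimality for Unbounded Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel (2003) constructed a single prediction scheme that is Cesaro optimal under the $p$'th power loss, $1<p<\infty$, for every ergodic process with a finite moment of some order $q>p$. We give a short proof of this theorem for the same scheme, assuming only a finite $p$'th moment. The proof uses Birkhoff's ergodic theorem, the strong law for square integrable martingales, and Hoeffding's lemma. One pointwise truncation inequality takes the place of Algoet's stability theorem, the Ando–Amemiya theorem, and Breiman's generalized ergodic theorem.

The same inequality gives short proofs of Nobel's existence and uniqueness theorems for non-stationary processes. Existence holds without a sample moment condition, and uniqueness holds with exponent $p$ for every $p>1$.

**Key words and phrases:** Cesaro optimality, ergodic process, truncation, exponential weights, Bayes scheme.

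## 1 Introduction

This paper concerns the problem of predicting each term of a real valued process $\mathbf X=X_1,X_2,\ldots$ from the terms before it. Fix $1<p<\infty$. A prediction scheme $F$ specifies, for each $t\ge1$, a real valued measurable function $F_t=F(X^{t-1})$ of $X^{t-1}=(X_1,\ldots,X_{t-1})$. Its average loss up to time $n$ is

$$L_n(F)=\frac1n\sum_{t=1}^n|X_t-F_t|^p .$$

**Definition:** We call $G$ *Cesaro optimal* for $\mathbf X$ if each scheme $F$ satisfies

$$\liminf_{n\to\infty}\,[L_n(F)-L_n(G)]\ge0$$

with probability one (wp1).

Nobel [16] proved that, under population and sample moment conditions, the Bayes scheme of a process is Cesaro optimal and is essentially the only such scheme (Theorems 1 and 2 there). He then built one scheme $\tilde H$ that is Cesaro optimal for all stationary ergodic processes with $E|X_1|^q<\infty$ for some $q>p$ (Theorem 6 there). The last result is our main object, but we prove all three.

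The theory for ergodic processes goes back to Algoet [1], who identified the least achievable long run loss for loss functions with an envelope. Schemes that aggregate histogram predictors were introduced by Györfi, Lugosi and Morvai [11] for binary processes, and were extended to bounded processes by Györfi and Lugosi [10], independently of [16]. Györfi and Ottucsák [12] and Biau et al. [3] treat the squared loss under a fourth moment condition. Gaillard and Baudin [9] streamline the analysis for bounded processes by separating its deterministic and stochastic parts, as we also do. The proofs in [3, 9] quote Algoet's lower bound and use Breiman's generalized ergodic theorem.

Weaker moment conditions are known for other schemes. Morvai and Weiss [15] use recurrence times, martingale maximal inequalities and the generalized ergodic theorem to estimate conditional means under a $p$'th moment condition. For $p=2$ their scheme attains the optimal loss, while for other $p$ the conditional mean is in general not the optimal prediction. Blanchard and Jaillet [4] treat power losses under an empirical integrability condition, in a regression setting where the competitors are fixed functions of an observed covariate.

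### 1.1 Overview

In [16], the optimal loss of an ergodic process is found by first proving that the Bayes scheme based on the finite past is optimal, and then computing its limiting loss. The first step requires moment bounds for the Bayes scheme and Algoet's stability theorem. The second requires the convergence and maximal theorems of Ando and Amemiya [2] for $L_p$ projections, together with Breiman's theorem.

Our proof of the main theorem omits both steps. Section 2 bounds the loss of an arbitrary scheme from below, relative to an arbitrary filtration. Section 3 applies this bound to the finite past and obtains existence and uniqueness. Section 4 gives a deterministic aggregation result, which needs no tail estimates or Borel–Cantelli argument. Section 5 applies the lower bound to the infinite past, where Birkhoff's theorem suffices, and states the main theorem. The two remaining proofs are in Section 6. The main theorem does not depend on Section 3, and no result of [16] is assumed.

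## 2 Preliminary Results

We use three classical facts. They can be found in [5, Chapter 6], [8, Chapter VII] and [13], respectively.

**Theorem A** (Birkhoff) *Let $\{X_t:-\infty<t<\infty\}$ be stationary and ergodic, and let $Y_t=f(X_t,X_{t-1},\ldots)$ with $f$ measurable and $E|Y_0|<\infty$. Then $n^{-1}\sum_{t=1}^nY_t\to EY_0$ wp1.*

**Lemma A** (Martingale strong law) *Let $\mathcal S_0\subseteq\mathcal S_1\subseteq\cdots$ be sigma fields. If $W_t$ is $\mathcal S_t$-measurable and $\sum_t t^{-2}EW_t^2<\infty$, then $n^{-1}\sum_{t=1}^n\big(W_t-E[W_t\,|\,\mathcal S_{t-1}]\big)\to0$ wp1.*

**Lemma B** (Hoeffding) *If $Y$ takes values in an interval of length $D$, then $\ln Ee^{-cY}\le-c\,EY+c^2D^2/8$ for all $c>0$.*

Let $\{\mathcal S_t\}$ be increasing sigma fields, and let $X_t$ be $\mathcal S_t$-measurable with $E|X_t|^p<\infty$. Define $f_t(u)=E[\,|X_t-u|^p\,|\,\mathcal S_{t-1}]$ by means of a regular conditional distribution. Almost surely $f_t$ is finite, is strictly convex, and tends to infinity with $|u|$, so it has a unique minimizer $B_t$. This minimizer is $\mathcal S_{t-1}$-measurable, because $B_t<b$ exactly when $f_t(u)<f_t(b)$ for some rational $u<b$. Thus

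$$\rho_t:=E[\,|X_t-B_t|^p\,|\,\mathcal S_{t-1}]\ \le\ E[\,|X_t-U|^p\,|\,\mathcal S_{t-1}]\tag{1}$$

for every $\mathcal S_{t-1}$-measurable $U$. Taking $U=0$ shows that $\rho_t$ is integrable. Set

$$b_t=t^{1/(3p)},\qquad \tau_t=2^p\,E[\,|X_t|^pI\{|X_t|>b_t\}\,|\,\mathcal S_{t-1}].$$

Truncation at a growing level is a classical device for proving strong laws, and it is applied to predictors in [12]. The useful feature of the next lemma is that the cost $\tau_t$ of truncation does not depend on the prediction.

**Lemma 1** *For each $t\ge1$ let $F_t$ be any $\mathcal S_{t-1}$-measurable random variable, and define its capped loss $W_t=\min\{|X_t-F_t|,\,2b_t\}^p$. Then wp1,*

*(a) $E[W_t\,|\,\mathcal S_{t-1}]\ge\rho_t-\tau_t$;*

*(b) $\displaystyle\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\big(|X_t-F_t|^p-\rho_t+\tau_t\big)\ge0$.*

**Proof:** Let $U$ be the point of $[-b_t,b_t]$ nearest to $F_t$. If $|X_t|\le b_t$, then $|X_t-U|$ is at most $|X_t-F_t|$ and at most $2b_t$. If $|X_t|>b_t$, then $|X_t-U|\le2|X_t|$. In either case

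$$|X_t-U|^p\ \le\ W_t+2^p|X_t|^pI\{|X_t|>b_t\}.$$

Conditioning on $\mathcal S_{t-1}$ and using (1) gives (a). Since $|X_t-F_t|^p\ge W_t$, it follows that the $t$'th summand in (b) is at least $W_t-E[W_t\,|\,\mathcal S_{t-1}]$. As $0\le W_t\le2^pt^{1/3}$, Lemma A applies and gives (b). ∎

## 3 Existence and Uniqueness for General Processes

In this section $\mathcal S_t=\sigma(X^t)$, with $\mathcal S_0$ trivial. The minimizers $B_t$ then form the *Bayes scheme* $B$ of $\mathbf X$. Consider the conditions

(A1) $\ K:=\sup_{t\ge1}E\,|X_t|^p\log^2(1+|X_t|^p)<\infty$;

(S) $\ \limsup_n n^{-1}\sum_{t=1}^n|X_t|^p<\infty$ wp1.

Theorems 1 and 2 of [16] assume (A1) and a condition (A2), which asks that the averages of $\phi(|X_t|^p)$ be bounded for some $\phi\ge0$ with $\phi(x)/x\nearrow\infty$. For such $\phi$ one has $x\le\phi(x)+\text{const}$, so (A2) implies (S).

**Theorem 1 (Existence)** *If (A1) holds, then $B$ is Cesaro optimal for $\mathbf X$.*

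**Proof:** If $Y_t\ge0$ and $\sum_tEY_t/t<\infty$, then $\sum_tY_t/t<\infty$ wp1, and Kronecker's lemma gives $n^{-1}\sum_{t=1}^nY_t\to0$. This applies to $\tau_t$, since (A1) gives

$$E\tau_t\le\frac{2^pK}{\log^2(1+t^{1/3})}.$$

By Lemma 1(b), every scheme $F$ therefore satisfies

$$\liminf_{n\to\infty}\Big[L_n(F)-\frac1n\sum_{t=1}^n\rho_t\Big]\ge0\quad\text{wp1}.\tag{2}$$

Now let $W_t$ be the capped loss of $B_t$, and put $Y_t=|X_t-B_t|^p-W_t\ge0$. Lemma 1(a) gives $EY_t=E\rho_t-EW_t\le E\tau_t$, so the averages of $Y_t$ also tend to zero. As $E[W_t\,|\,\mathcal S_{t-1}]\le\rho_t$, Lemma A yields

$$L_n(B)-\frac1n\sum_{t=1}^n\rho_t\ \le\ \frac1n\sum_{t=1}^nY_t+\frac1n\sum_{t=1}^n\big(W_t-E[W_t\,|\,\mathcal S_{t-1}]\big)\ \to\ 0\quad\text{wp1}.$$

Together with (2), this proves the theorem. ∎

For $1<p<2$, the next result is proved in [16] with exponents $1\le q<p$ in place of $p$. That statement follows from ours by Jensen's inequality. We keep Nobel's idea of comparing with the midpoint scheme, and treat all $p$ at once by a compactness argument familiar from the uniform convexity of $L_p$.

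**Theorem 2 (Uniqueness)** *If (A1) and (S) hold and $F$ is Cesaro optimal for $\mathbf X$, then*

$$\frac1n\sum_{t=1}^n|F_t-B_t|^p\to0\quad\text{wp1}.$$

**Proof:** The function $\Gamma(u,v)=|u|^p+|v|^p-2\,|(u+v)/2|^p$ is continuous and non-negative, and it is positive when $u\ne v$. For each $\epsilon>0$ there is a constant $C_\epsilon>0$ such that

$$|u-v|^p\le\epsilon|v|^p+C_\epsilon\,\Gamma(u,v)\quad\text{for all }u,v.$$

Indeed, by homogeneity it suffices to consider the compact set where $u^2+v^2=1$ and $|u-v|^p\ge\epsilon|v|^p$. This set misses the diagonal, so $\Gamma$ has a positive minimum on it.

Put $u=X_t-F_t$ and $v=X_t-B_t$, and average over $t$. With $M=(F+B)/2$ we obtain

$$\frac1n\sum_{t=1}^n|F_t-B_t|^p\le\epsilon L_n(B)+C_\epsilon[L_n(F)-L_n(M)]+C_\epsilon[L_n(B)-L_n(M)].$$

Both $F$ and $B$ are Cesaro optimal, so wp1 each bracket has limit superior at most zero. Comparing $B$ with the scheme that always predicts $0$, and using (S), shows that $\limsup_nL_n(B)<\infty$ wp1. Let $n\to\infty$, and then let $\epsilon\to0$ along a sequence. ∎

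## 4 Aggregating Prediction Schemes

Let $F^{(1)},F^{(2)},\ldots$ be schemes, applied to a sequence of real numbers $x_1,x_2,\ldots$, and write $\ell_t(i)=|x_t-F^{(i)}_t|^p$. The aggregate scheme $\tilde F$ of [16] uses exponential weights [14, 17], restarted at each power of two. For $j\ge0$, $N=2^j$ and $N\le t<2N$, it predicts

$$\tilde F_t=\sum_{i=1}^Nw_t(i)F^{(i)}_t,\qquad w_t(i)=\frac1{\Phi_t}\exp\Big\{-c_j\sum_{s=N}^{t-1}\ell_s(i)\Big\},\qquad c_j=\frac{2^{\sqrt j}}{N},\tag{3}$$

where $\Phi_t$ is the sum of the $N$ exponentials.

**Proposition 1** *Suppose that $|F^{(i)}_t|\le A\,i^{(1-\delta)/(2p)}$ for all $i$ and $t$, where $A<\infty$ and $0<\delta<1$. On any sequence with $\sum_{t=1}^n|x_t|^p=O(n)$,*

$$\limsup_{n\to\infty}\,[L_n(\tilde F)-L_n(F^{(k)})]\le0\quad\text{for every }k\ge1.$$

The proof is in Section 6.1. Applied to sample paths, the result gives Proposition 6 of [16] without its assumption on moments of order $q>p$.

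## 5 Prediction of Ergodic Processes

Let $\mathbf X$ be stationary and ergodic with $E|X_1|^p<\infty$. We pass to its two-sided extension, which is again stationary and ergodic. Schemes still observe only $X_1,\ldots,X_{t-1}$ at time $t$. Apply the definitions of Section 2 with $\mathcal S_t=\sigma(X_s:s\le t)$ for all integers $t$, and write $B^*_t$ for the minimizer. Set

$$L^*=E|X_0-B_0^*|^p=E\rho_0<\infty.$$

The following is Algoet's lower bound [1], in the form needed for the $p$'th power loss.

**Proposition 2** *Every scheme $F$ satisfies $\liminf_nL_n(F)\ge L^*$ wp1.*

**Proof:** By stationarity, $\rho_t$ is a fixed function of $(X_{t-1},X_{t-2},\ldots)$, so its averages tend to $L^*$ by Theorem A. Fix an integer $b$. Once $b_t\ge b$, we have $\tau_t\le2^pE[\,|X_t|^pI\{|X_t|>b\}\,|\,\mathcal S_{t-1}]$, and Theorem A applies to the right side in the same way. Hence

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\tau_t\le2^pE\,|X_0|^pI\{|X_0|>b\}\quad\text{wp1}.$$

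This bound tends to zero as $b\to\infty$. Now apply Lemma 1(b). ∎

### 5.1 A Universal Scheme

We recall the scheme of [16, Section 9.1]. Let $\pi_1,\pi_2,\ldots$ be finite Borel partitions of $\mathbb R$, each refining the one before. Assume that for every $x$ the diameter of the cell $\pi_k[x]$ containing $x$ tends to zero as $k\to\infty$. Fix $0<\delta<1$, and put

$$a_k=k^{(1-\delta)/(2p)},\qquad Z^k_t=(\pi_k[X_{t-1}],\ldots,\pi_k[X_{t-k}]).$$

The scheme $H^{(k)}$ predicts $0$ when $t\le k+1$. At later times it predicts

$$H^{(k)}_t=\operatorname*{arg\,min}_{|u|\le a_k}\ \sum_{s=k+1}^{t-1}|X_s-u|^p\,I\{Z^k_s=Z^k_t\}.$$

If all the indicators vanish, any measurable choice in $[-a_k,a_k]$ may be used. Let $\tilde H$ be the aggregate (3) of $H^{(1)},H^{(2)},\ldots$.

**Theorem 3 (Main theorem)** *For every stationary ergodic process $\mathbf X$ with $E|X_1|^p<\infty$, the scheme $\tilde H$ is Cesaro optimal, and $L_n(\tilde H)\to L^*$ wp1.*

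This contains Theorem 6 of [16]. The proof is in Section 6.2.

## 6 Additional Derivations

### 6.1 Proof of Proposition 1

We use the standard telescoping argument for exponential weights [6]. As in Cesa-Bianchi, Mansour and Stoltz [7], we measure the losses at time $t$ by their range, where [16] uses their maximum. The range grows only like $|x_t|^{p-1}$, and this is why no extra moment is needed.

Fix $k$ and a block $N\le t<2N$ with $N=2^j\ge k$. Let $D_t=\max_{i\le N}\ell_t(i)-\min_{i\le N}\ell_t(i)$, and extend this block's formula for $\Phi_t$ to $t=2N$. Lemma B and the convexity of the loss give

$$\ln\frac{\Phi_{t+1}}{\Phi_t}=\ln\sum_{i=1}^Nw_t(i)\,e^{-c_j\ell_t(i)}\ \le\ -c_j|x_t-\tilde F_t|^p+\frac{c_j^2D_t^2}8 .$$

Sum over $N\le t\le m$, where $m<2N$. Since $\Phi_N=N$ and $\ln\Phi_{m+1}\ge-c_j\sum_{t=N}^m\ell_t(k)$, we get

$$\sum_{t=N}^m\big(|x_t-\tilde F_t|^p-\ell_t(k)\big)\ \le\ R_j:=\frac{\ln N}{c_j}+\frac{c_j}8\sum_{t=N}^{2N-1}D_t^2 .\tag{4}$$

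The $N$ predictions lie in $[-a,a]$, where $a=AN^{(1-\delta)/(2p)}$. By the mean value theorem $D_t\le2pa\,(a+|x_t|)^{p-1}$. Hence, for a constant $C$ depending only on $p$,

$$D_t^2\le4p^2a\,(a+|x_t|)^{2p-1}\le C\big(a^{2p}+a|x_t|^{2p-1}\big).$$

As $2-1/p\ge1$, we also have

$$\sum_{t<2N}|x_t|^{2p-1}\le\Big(\sum_{t<2N}|x_t|^p\Big)^{2-1/p}=O(N^{2-1/p}).$$

The sum of $D_t^2$ over the block is therefore $O(N^{2-\delta}+N^{2-1/(2p)})$, and

$$\frac{R_j}{2^j}=O\Big(j\,2^{-\sqrt j}+2^{\sqrt j-\delta j}+2^{\sqrt j-j/(2p)}\Big)\to0 .$$

Add (4) over the blocks up to time $n$, the last of which may be incomplete. The finitely many blocks with $2^j<k$ contribute a constant, so

$$n\,[L_n(\tilde F)-L_n(F^{(k)})]\le O(1)+\sum_{j:\ k\le2^j\le n}R_j=o(n).\qquad∎$$

### 6.2 Proof of Theorem 3

By Proposition 2, both assertions will follow once we show that $\limsup_nL_n(\tilde H)\le L^*$ wp1. Theorem A gives $\sum_{t=1}^n|X_t|^p=O(n)$ wp1, so Proposition 1 yields

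$$\limsup_{n\to\infty}L_n(\tilde H)\le\inf_{k\ge1}\ \limsup_{n\to\infty}L_n(H^{(k)})\quad\text{wp1}.\tag{5}$$

As in [11, 16], we evaluate the right side one cell at a time.

Fix $k$. The variables $Z^k_t$ have finitely many possible values, and wp1 only values $z$ with $P\{Z^k_0=z\}>0$ occur. For such a $z$ define

$$\phi_z(u)=E\,|X_0-u|^pI\{Z_0^k=z\},\qquad \hat\phi_{t,z}(u)=\frac1t\sum_{s=k+1}^{t-1}|X_s-u|^pI\{Z^k_s=z\}.$$

The function $\phi_z$ is strictly convex, so it has a unique minimizer $g(z)$ on $J=[-a_k,a_k]$. By Theorem A, $\hat\phi_{t,z}(u)\to\phi_z(u)$ wp1 for each fixed $u$.

Let $\epsilon>0$. It follows that, wp1 for all large $t$, each of the points $u=g(z)\pm\epsilon$ that lies in $J$ satisfies $\hat\phi_{t,z}(u)>\hat\phi_{t,z}(g(z))$. By convexity, every minimizer of $\hat\phi_{t,z}$ on $J$ is then within $\epsilon$ of $g(z)$. As there are finitely many $z$, we conclude that $H^{(k)}_t-g(Z^k_t)\to0$ wp1. By Minkowski's inequality,

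$$L_n(H^{(k)})^{1/p}\le\Big(\frac1n\sum_{t=1}^n|X_t-g(Z^k_t)|^p\Big)^{1/p}+o(1)\quad\text{wp1}.$$

Theorem A and the definition of $g$ now give, wp1,

$$\limsup_{n\to\infty}L_n(H^{(k)})\le E|X_0-g(Z_0^k)|^p\le E|X_0-U|^p\tag{6}$$

for every $U$ that is measurable with respect to $\mathcal G_k=\sigma(Z^k_0)$ and satisfies $|U|\le a_k$.

The finite sigma fields $\mathcal G_k$ increase with $k$, and $a_k\to\infty$. So any simple function $U$ over the algebra $\bigcup_k\mathcal G_k$ is admissible in (6) for large $k$. By (5), each such $U$ satisfies

$$\limsup_{n\to\infty}L_n(\tilde H)\le E|X_0-U|^p\quad\text{wp1}.\tag{7}$$

Because the cells shrink, every open subset of $\mathbb R$ is a countable union of cells. Thus $\bigcup_k\mathcal G_k$ generates $\mathcal S_{-1}$, and its simple functions are dense in $L_p(\mathcal S_{-1})$. This space contains $B_0^*$, since $X_0$ and $X_0-B^*_0$ are both in $L_p$. Let $U$ tend to $B_0^*$ in $L_p$ along a sequence. The right side of (7) then tends to $L^*$. ∎
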